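\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\IC}{\mathsf{IC}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\bc}{\mathbf c}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Tie}{\mathrm{Tie}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning to Lead a Continuum:\\ Minimax Regret with Infinitely Many Private Types}
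\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a principal can learn an optimal coordination mechanism when the agent has a continuum of private types. The setting is the online generalized principal-agent model of Wu, Zhong and Yang, who obtained $\tilde O(\sqrt T)$ regret for finitely many types and left continuous spaces open. If the principal has $d\ge3$ actions and the direction of the agent's reward vector has a bounded density, the minimax regret is
\[
\tilde\Theta\big(T^{\max\{1/2,\ (d-3)/(d-2)\}}\big).
\]
The principal's reward may be any bounded measurable function of the type. The agent's unknown discount factor $\gamma\in[0,1)$ costs an additive $\tilde O(1/(1-\gamma))$. The upper bound rests on a consequence of incentive compatibility which reduces the price of bandit feedback to logarithmic factors. This effect depends on the shape of the action set: for a ball of the same dimension and $d\ge4$, the exponent is $(d-2)/(d-1)$. Finally, we drop the density assumption and characterize the type distributions that admit uniformly sublinear regret. With three actions, every distribution does. With four or more, even a continuous one-dimensional linear family of types does not.
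\end{abstract}

\tableofcontents

\section{Introduction}

A principal screens an agent by offering several options and letting his private information decide among them. The generalized principal-agent model \cite{Mye,Gan} describes this interaction when the agent has both a hidden type and a hidden action. In much of the economic theory of screening, the types form a continuum and the principal knows their distribution \cite{RC}.

Wu, Zhong and Yang \cite{WZY} study a principal who knows neither the type distribution nor either reward function. She faces a forward-looking agent and learns from his reports and her own rewards. Their algorithm has $\tilde O(\sqrt T)$ regret. It locates the reward vector of every type, so it needs finitely many types, and its constants depend on the smallest type probability and on the gaps between types. An arbitrarily small continuous taste shock puts an instance outside this analysis. Continuous type and action spaces are the first open direction listed in \cite{WZY}.

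A continuum of types raises three difficulties.
\begin{enumerate}
\item[(i)] \emph{No individual type can be learned.} A type never recurs. The principal's reward can also jump between nearby types, because the hidden action can.
\item[(ii)] \emph{The benchmark is infinite-dimensional.} An optimal mechanism may give every type a different lottery.
\item[(iii)] \emph{Exploration must respect incentives.} The principal sees the reward of one action per round. She cannot try an action on a chosen group of types without offering it to all the others.
\end{enumerate}
We therefore ask:
\begin{center}
\emph{For which type distributions can an optimal mechanism be learned, and at what rate?}
\end{center}

Our main result gives the rate under a bounded density (Theorems \ref{thm:main} and \ref{thm:lower}). Up to logarithms, the minimax regret is $\sqrt T$ for three or four actions, $T^{2/3}$ for five, $T^{3/4}$ for six, and so on. The algorithm posts finite menus and needs neither the horizon nor the discount factor. We then give a necessary and sufficient condition on the type distribution for uniformly sublinear regret (Theorem \ref{thm:char}). It shows that lowering the dimension of the type space can make learning impossible. Last, we find the minimax rate when the actions form a ball, and it is strictly worse (Theorem \ref{thm:ball}).

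The main new idea concerns exploration. Uniform exploration gives only $T^{(d-2)/(d-1)}$ for $d\ge4$. To do better, we use the fact that the derivative of a truthful mechanism is positive semidefinite. As a result, the probability of an action varies little, on average, across the types that rarely receive it. These are exactly the types for which data on that action are scarce. We construct an estimator whose error is governed by this trade-off, and select a mechanism that balances reward against estimation error by a fixed-point argument.

\subsection{Related works}

\noindent\textbf{Online learning with menus.}
Finite type sets are treated in \cite{WZY}, in online persuasion with type reports \cite{Ber}, and, without menus, in Bayesian Stackelberg games with unknown types \cite{Bol}. Menus help to identify one fixed type \cite{HAX,Zuo}. In pricing with a scalar value, small menus recover full-feedback rates \cite{DLS}. None of these results covers a multidimensional continuum of types. Delayed feedback is a standard tool against discounting agents \cite{GJM,HLNW,WZY}, and the notion of strategic regret is from \cite{ARS}.

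\smallskip\noindent\textbf{Online contract design and learning from samples.}
Arbitrary type distributions are allowed in \cite{Zhu,ASZ}, where the benchmark is a single contract. Ai, Simchi-Levi and Zhong \cite{ASZ} obtain the sharp exponent for that problem, also using monotonicity derived from revealed preference. Work on learning multi-item mechanisms \cite{DHN,GW} has a nonparametric benchmark, but assumes sampled valuations and a known objective.

\smallskip\noindent\textbf{Contextual bandits.}
Once types are elicited, our problem is a contextual bandit with a policy class of metric entropy $\eta^{-k}$, where $k=d-2$. General methods for such classes give $T^{k/(k+1)}$ when $k\ge2$ \cite{FK,BCL}. Our planning step and its analysis adapt the exploration designs of \cite{Dud11,Aga}, with a different functional in place of their variance bound.

\smallskip\noindent\textbf{Convex geometry.}
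That truthful mechanisms are subgradients of convex functions goes back to \cite{Roc}. Smoothing by rotations is classical (see \cite{Sch}), as is the multiscale bound for empirical measures that we use \cite{Dud69}. Adding a multiple of the reward direction to make incentives strict is taken from \cite{WZY}. Apart from atoms, our learnability condition is the spherical analogue of the condition under which optimal transport plans are always unique and induced by maps \cite{Zaj,Gig}.

\subsection{Notation}
Let $\Delta\subset\R^d$ be the probability simplex, with vertices $e_x$ and center $\bc=\one/d$. Let $E=\one^\perp$, let $P$ be the orthogonal projection onto $E$, and let $\mathbb B$ and $\Sp$ be the unit ball and sphere of $E$. Then $\mathbb B/d\subset\Delta-\bc\subset\mathbb B$. The sphere has dimension $k=d-2$, and we put $\bar k=\max\{k,2\}$. Its uniform probability measure is $\sigma$ and its gradient is $\nabla$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_q$ is the $L^q(\sigma)$ norm. Positive constants $c,C,c_1,C_1,\dots$ depend only on $d$, while $C_\kappa$ may also depend on the parameter $\kappa$ below.

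\subsection{Roadmap}
Section \ref{sec:model} sets up the model. Section \ref{sec:alg} gives the algorithm and its regret bound, and Section \ref{sec:est} constructs its estimator. Section \ref{sec:lower} contains the lower bound, the characterization, and the result for the ball. Proofs are in the appendices.

\section{Problem formulation}\label{sec:model}

\subsection{Generalized principal-agent model with arbitrary types}
The type $\theta$ has law $f$ on a standard Borel space $\Theta$. The principal takes an action $x\in[d]$, where $d\ge3$. The agent observes it and takes a hidden action $a$ from a finite set. An outcome $o\sim F_{\theta,x,a}$ then gives the principal $U(\theta,x,a,o)$ and the agent $V(\theta,x,a,o)$. Both functions are measurable with values in $[0,1]$.

Let $V(\theta,x,a)$ be the agent's expected reward, and let $a_{\theta,x}$ maximize it. The vectors $u_\theta,v_\theta\in[0,1]^d$ list, for each $x$, the expected rewards of the principal and the agent under $a_{\theta,x}$. The agent ranks lotteries in $\Delta$ according to his \emph{direction} $\bar v_\theta=Pv_\theta/|Pv_\theta|\in\Sp$. Let $\mu$ be the law of $\bar v_\theta$, and define
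\[
\gap(\theta)=\min\Big\{|Pv_\theta|,\ \min_x\min_{a\ne a_{\theta,x}}\big[V(\theta,x,a_{\theta,x})-V(\theta,x,a)\big]\Big\}.
\]
Fix $L\ge2$ and $\kappa\in(0,1]$.

\begin{assumption}\label{as:gap}
$\mathbb P(\gap(\theta)\le s)\le Ls^\kappa$ for all $s>0$.
\end{assumption}
\begin{assumption}\label{as:dens}
$\mu\le L\sigma$.
\end{assumption}

The first assumption replaces the requirement in \cite{WZY} that each type have a positive gap. Both hold, with $\kappa=1$ and some $L$, whenever the table $(V(\theta,x,a))_{x,a}$ has a bounded joint density. Neither restricts $U$.

A measurable $\Pi:\Theta\to\Delta$ is \emph{truthful} if $\ip{v_\theta}{\Pi_\theta-\Pi_{\theta'}}\ge0$ for all $\theta,\theta'$. The benchmark is $u_*=\sup_\Pi\E\ip{u_\theta}{\Pi_\theta}$ over truthful $\Pi$. On the sphere, define
\[
\IC=\{\pi:\Sp\to\Delta\text{ Borel}:\ \ip v{\pi(v)-\pi(z)}\ge0\ \ \forall v,z\},\qquad J(\pi)=\E\ip{u_\theta}{\pi(\bar v_\theta)}.
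\]
Every $\pi\in\IC$ satisfies
\begin{equation}\label{eq:near}
\ip v{\pi(v)-\pi(z)}\le\ip{v-z}{\pi(v)-\pi(z)}\le2|v-z|.
\end{equation}

For a nonempty compact $M\subset\Delta$, call $y\in M$ \emph{$\tau$-optimal} for $v$ if $\ip vy\ge\max_M\ip v\cdot-\tau$, and \emph{optimal} if this holds with $\tau=0$. Any Borel selection of optimal points belongs to $\IC$. Let $\Tie(M)$ be the set of directions with more than one optimal point. It is $\sigma$-null, because convex functions are differentiable almost everywhere. Taking $M$ to be the closure of the range of $\Pi$ shows that $u_*=\sup_{\IC}J$ under Assumption \ref{as:dens}.

\subsection{The online setting and strategic regret}
The principal commits to an algorithm. In round $t$ she posts a \emph{menu}, which is a finite list of lotteries. The agent draws a fresh type $\theta_t\sim f$ and selects an item. The principal samples $x_t$ from it and the agent responds. She observes the selected item, $x_t$, the outcome and her reward $r_t$.

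As in \cite{WZY}, the agent knows the instance, the algorithm and the horizon. At every decision he maximizes his expected $\gamma$-discounted reward. We allow $\gamma\in[0,1)$, which includes the myopic agent, and write $T_\gamma=1/(1-\gamma)$. The principal knows only $d$ and $L$. Her regret is
\[
\Reg(T)=Tu_*-\E\sum_{t=1}^Tr_t.
\]
Our upper bounds hold for every optimal strategy of the agent. In the lower bounds, a myopic agent breaks ties in favor of the first listed item.

\section{Algorithm pipeline and regret upper bound}\label{sec:alg}

\begin{theorem}[Informal]
Under a bounded density, the principal can achieve regret $\tilde O(T^{1-1/\bar k}+T_\gamma)$.
\end{theorem}

The algorithm runs in epochs of doubling length. In each epoch it posts a smoothed mechanism and estimates the values of all truthful mechanisms. The estimates are used two epochs later.

\subsection{Delayed feedback}
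The following is a version of \cite[Lemma 3.1]{WZY}.

\begin{lemma}\label{lem:delay}
Suppose that the menus of rounds $t,\dots,t+\ell$ are fixed before the agent acts in round $t$, and let $\tau=\gamma^{\ell+1}T_\gamma$. Then in round $t$ he selects a $\tau$-optimal item for $v_{\theta_t}$, and his action is within $\tau$ of maximizing $V(\theta_t,x_t,\cdot)$.
\end{lemma}

\subsection{Geometry of truthful mechanisms}
For each action $x$, let $\alpha_x(v)$ be the angle between $v$ and the pole $-Pe_x/|Pe_x|$. This pole is the direction that dislikes $x$ and is indifferent among the other actions. The geodesics from the pole to its antipode are the \emph{$x$-meridians}. Let $D_x$ be the unit-speed derivative along them, so that $D_x\alpha_x=1$.

\begin{lemma}\label{lem:demand}
Let $\pi\in\IC$ be $C^1$, and let $H$ be the derivative of its $0$-homogeneous extension to $E\setminus\{0\}$. Then $H$ is positive semidefinite, $\int\tr H\dd\sigma\le k$, and, away from the two poles of $x$,
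\[
D_x\pi_x\ge0,\qquad|\nabla\pi_x|^2\le\tr H\cdot D_x\pi_x.
\]
Consequently, for every positive function $w$,
\begin{equation}\label{eq:key}
\int\frac{|\nabla\pi_x|}{\sqrt w}\dd\sigma\le\frac k2+\frac12\int\frac{D_x\pi_x}w\dd\sigma.
\end{equation}
\end{lemma}

Inequality \eqref{eq:key} drives the upper bound. Its right side is affine in $\pi$, and for $w=\pi_x$ it integrates to a logarithm.

\begin{lemma}\label{lem:smooth}
The set $\IC$ is convex and compact in $L^1(\sigma)$. For $0<\eps\le1/(3d)$ there is an affine map $\cS_\eps:\IC\to\IC$, continuous from $L^1(\sigma)$ to $C^1$, such that $p=\cS_\eps\pi$ is $(C/\eps)$-Lipschitz and
\[
\|p-\pi\|_1\le C\eps,\qquad p_x\ge\eps,\qquad\ip v{p(v)-p(z)}\ge\tfrac\eps2|v-z|^2.
\]
\end{lemma}

\subsection{Sample complexity of estimating all values}
For an epoch of length $n\ge4$, let $\eps_n$ be the largest integer power of $2$ not exceeding $\frac1{3d}(\frac{\log n}n)^{1/\bar k}$. For $C^1$ mechanisms $\pi,p\in\IC$ with $p_x\ge\eps_n$, define
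\begin{equation}\label{eq:phi}
\phi(\pi,p)=1+\sum_x\int\Big[\frac{D_x\pi_x}{p_x}+\frac{\pi_x|\nabla p_x|}{p_x^{3/2}}+\frac{\pi_x}{p_x(\alpha_x+\eps_n)}\Big]\dd\sigma.
\end{equation}
For arbitrary $\pi,q\in\IC$, put $\phi_n(\pi,q)=\phi(\cS_{\eps_n}\pi,\cS_{\eps_n}q)$. This number measures how hard it is to evaluate $\pi$ from data collected under $q$.

The subroutine $\mathtt{Epoch}(n,q)$ sets $p=\cS_{\eps_n}q$ and posts the menu $(p(z))_{z\in Z_n}$ for $n$ rounds, where $Z_n$ is an $n^{-11}$-net of $\Sp$ with at most $Cn^{11k}$ points. It returns a continuous affine function $\tilde J:\IC\to\R$, which is defined in Section \ref{sec:est}.

\begin{theorem}\label{thm:epoch}
Let Assumptions \ref{as:gap} and \ref{as:dens} hold. Suppose that $n\ge n_0:=C_\kappa T_\gamma\log(LT_\gamma)$, and that the menus of the $n$ rounds after the epoch are fixed before it starts. (Neither condition is needed if $\gamma=0$.) Conditionally on the history before the epoch:
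\begin{enumerate}
\item each round of the epoch has expected reward at least $J(q)-C_1L\eps_n$;
\item with probability at least $1-C_1/n$, for all $\pi\in\IC$,
\[
|\tilde J(\pi)-J(\pi)|\le C_1L\eps_n\log n\cdot\phi_n(\pi,q).
\]
\end{enumerate}
\end{theorem}

\subsection{Fixed-point planning}
Although $\phi_n(\pi,q)$ can be polynomial in $n$, it is logarithmic on the diagonal. This is enough for planning.

\begin{lemma}\label{lem:plan}
There is $C_2\ge1$ with $\phi_n(q,q)\le C_2\log n$ for all $q\in\IC$. Moreover, let $\hat J:\IC\to\R$ be continuous and affine, and let $\lambda>0$. Every dense subset of $\IC$ contains a point $q$ such that
\begin{equation}\label{eq:plan}
\hat J(\pi)+\lambda\phi_n(\pi,q)\le\hat J(q)+2\lambda C_2\log n\qquad\text{for all }\pi\in\IC.
\end{equation}
\end{lemma}

Thus $q$ has nearly the largest estimated value, and data collected under $q$ accurately evaluate every mechanism whose estimated value is nearly as large.

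\begin{algorithm}[ht]
\caption{Fixed-point planning with delayed estimates}\label{alg}
\begin{algorithmic}[1]
\State Fix a dense sequence in $\IC$, and set $\hat J_0=\hat J_1=0$.
\For{$j=2,3,\dots$}
\State Set $n_j=2^j$ and $\lambda_j=16C_1L\eps_{n_j}\log n_j$.
\State Let $q_j$ be the first term of the sequence that satisfies \eqref{eq:plan} for $(\hat J_{j-2},\lambda_j,n_j)$.
\State Run $\mathtt{Epoch}(n_j,q_j)$ and obtain $\tilde J_j$.
\State Set $\hat J_j=\tilde J_j$ if $\max_{\IC}|\tilde J_j|\le2$, and $\hat J_j=0$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:gap} and \ref{as:dens}, for every $T\ge2$ and $\gamma\in[0,1)$, Algorithm \ref{alg} satisfies
\[
\Reg(T)\le CL\,T^{\max\{1/2,\,(d-3)/(d-2)\}}(\log T)^{5/2}+C_\kappa T_\gamma\log(LT_\gamma).
\]
\end{theorem}

The agent can manipulate the epochs shorter than $n_0$, and the principal does not know which these are. The resulting errors contract geometrically in later epochs, which is why the dependence on $T_\gamma$ is additive. Theorem \ref{thm:epoch} is proved in Appendix \ref{app:est}, and the other results of this section in Appendix \ref{app:upper}.

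\section{Estimating the values of truthful mechanisms}\label{sec:est}

Fix an epoch, and write $\eps=\eps_n=2^{-I}$ and $p=\cS_\eps q$. When the agent selects $p(z_t)$, the principal independently draws $w_t$ uniformly from the spherical cap of radius $n^{-3}$ about $z_t$. This noise hides the small misreports that the delay still permits.

Importance weighting would estimate $J(\pi)$ by the average of $r_t\pi_{x_t}(w_t)/p_{x_t}(w_t)$. To control the error for all $\pi$ at once, we first average $\pi_x$ in two ways.

\smallskip\noindent\textbf{Averaging along meridians.}
Let $\ell_x=\eps/p_x$ and $G_x=\{v:\ell_x(v)\le\alpha_x(v)/2\}$. Let $\Psi^x_sv$ be the point reached from $v$ by decreasing $\alpha_x$ by $s$ along its meridian. Define
\[
K_xg(v)=\frac{\one\{v\in G_x\}}{\ell_x(v)}\int_0^{\ell_x(v)}g(\Psi^x_sv)\dd s,
\]
with value $0$ at the two poles. An observation of a rare action is thereby spread over a long arc.

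\begin{lemma}\label{lem:K}
For every $g\ge0$, $\int K_xg\dd\sigma\le2^{k-1}\int g\dd\sigma$.
\end{lemma}

\noindent\textbf{Averaging over cells.}
Let $\mathcal Q_0=\{\Sp\}$. For $i\ge1$, cut each facet of a fixed centered cube in $E$ into $2^{ik}$ equal cubes, and project them radially to obtain a partition $\mathcal Q_i$ of $\Sp$. Write $g_Q$ for the $\sigma$-average of $g$ on $Q$. The projection is bi-Lipschitz, so a cell $Q\in\mathcal Q_i$ has diameter at most $C2^{-i}$ and measure of order $2^{-ik}$. It also satisfies the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\int_Q|g-g_Q|\dd\sigma\le C2^{-i}\int_Q|\nabla g|\dd\sigma.
\end{equation}
Let $Ag$ equal $g_Q$ on each $Q\in\mathcal Q_I$.

\smallskip\noindent\textbf{The estimator.}
Set
\[
\bar J(\pi)=\frac1n\sum_{t=1}^n\frac{r_t}{p_{x_t}(w_t)}\,K_{x_t}\Big[\sqrt{p_{x_t}}\;A\Big(\frac{\pi_{x_t}}{\sqrt{p_{x_t}}}\Big)\Big](w_t),\qquad\tilde J(\pi)=\bar J(\cS_\eps\pi).
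\]

\begin{lemma}\label{lem:ideal}
Suppose that the triples $(w_t,x_t,r_t)$ are i.i.d., with $w_t\sim\mu'\le L\sigma$, $x_t\sim p(w_t)$, $r_t\in[0,1]$ and $\E[r_t\mid w_t=v,x_t=x]=u'_x(v)$. Let $J'(\pi)=\int\ip{u'}\pi\dd\mu'$. With probability at least $1-1/n$, every $C^1$ mechanism $\pi\in\IC$ satisfies
\[
|\bar J(\pi)-J'(\pi)|\le CL\eps\log n\cdot\phi(\pi,p).
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:est}.

\section{Lower bounds and learnability}\label{sec:lower}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Fix $T$ and an algorithm. In each part below, the instance has $\mu=\sigma$ and satisfies Assumptions \ref{as:gap} and \ref{as:dens}.
\begin{enumerate}
\item For a myopic agent, some instance has $\Reg(T)\ge cT^{\max\{1/2,\,(d-3)/(d-2)\}}$.
\item Suppose that $d\ge5$ and that the menus have at most $m$ items. For every sufficiently small $\gamma>0$, some instance has $\Reg(T)\ge cT^{1-1/k}(\log 2dm)^{-1/k}$.
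\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Part 1 and Theorem \ref{thm:main} determine the minimax exponent over agents with $\gamma\le\bar\gamma$, for every fixed $\bar\gamma<1$. By part 2, for $d\ge5$ and menus of polynomial size, excluding $\gamma=0$ does not change it. We claim no lower bound for a principal who is promised that $\gamma$ exceeds a fixed positive number.

\subsection{Which type distributions are learnable?}
We now drop Assumption \ref{as:dens}. As in \cite{WZY}, we require distinct types to have distinct directions, and so we identify types with directions. Fix $\bar\gamma<1$. Let $\mathfrak P(\mu)$ consist of the instances with $\Theta=\Sp$, $\bar v_\theta=\theta$, $f=\mu$ and $\gamma\le\bar\gamma$ that satisfy Assumption \ref{as:gap}.

\begin{definition}
A law $\mu$ on $\Sp$ is \emph{regular} if its non-atomic part gives zero mass to $\Tie(M)$ for every compact $M\subset\Delta$.
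\end{definition}

\begin{theorem}\label{thm:char}
There is one algorithm, depending only on $d$, such that $\Reg(T)/T\to0$ for every $\mu$ and every instance in $\mathfrak P(\mu)$. Moreover:
\begin{enumerate}
\item If $\mu$ is regular, this convergence is uniform over $\mathfrak P(\mu)$.
\item If $\mu$ is not regular, there is $c_\mu>0$ such that every algorithm, even one that knows $\mu$ and $T$, has $\sup_{\mathfrak P(\mu)}\Reg(T)\ge c_\mu T$ for every $T$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ex}
If $d=3$, every law is regular. For any $d$, every mixture of a discrete law and an absolutely continuous law is regular. If $d\ge4$, no non-atomic law on a $C^2$ submanifold of $\Sp$ of dimension less than $d-2$ is regular.
\end{corollary}

The proofs are in Appendix \ref{app:char}. With four actions, two-dimensional types with a bounded density thus allow $\tilde O(\sqrt T)$ regret. In contrast, the linear family $v_\theta=a+\theta b$, with $\theta$ uniform on an interval and $Pa,Pb$ linearly independent, forces linear worst-case regret. The reason is that all these types are indifferent to some change of the lottery. Incentives place no restriction on that component of the mechanism, so it has to be learned separately for each type.

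\subsection{A continuous action space}
In the \emph{ball model}, the principal's action is a point $x\in\mathbb B$. The type $\theta\in\Sp$ has law $\mu\le L\sigma$. The agent is myopic, has no hidden action, and receives $(1+\ip\theta x)/2$. The principal's reward lies in $[0,1]$, and for each type its mean is affine in $x$. Menus list lotteries over $\mathbb B$, the benchmark is the best truthful mechanism, and $T$ is known.

\begin{theorem}\label{thm:ball}
For $d\ge4$, the minimax regret in the ball model is $\tilde\Theta(T^{(d-2)/(d-1)})$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. The mechanism classes of the ball and the simplex each contain a scaled copy of the other, so their metric entropies have the same order. Theorem \ref{thm:main} therefore cannot follow from entropy alone.

\section{Conclusion}
We have found the minimax regret exponent of the online generalized principal-agent model with a continuum of types, and characterized the learnable type distributions. Three questions remain.
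\begin{itemize}
\item[--] \textbf{Computation.} We do not bound the time needed to solve \eqref{eq:plan}, and we have not optimized the dependence of the constants on $d$.
\item[--] \textbf{Menu size.} Our menus have polynomial size for fixed $d$, with a large exponent. What is the smallest size that attains the minimax rate?
\item[--] \textbf{Other geometries.} What are the rates for regular singular laws, and for convex action sets other than the simplex and the ball?
\end{itemize}

\appendix

\section{Proofs for the regret upper bound}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:delay}}
At either decision in round $t$, the agent can switch to myopic play through round $t+\ell$. The menus and types of those rounds do not depend on his behavior, so this maximizes his expected reward in each of them. All later rounds together contribute an amount in $[0,\tau]$. An optimal decision therefore loses at most $\tau$ in round $t$. \qed

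\subsection{Proof of Lemma \ref{lem:demand}}
The function $h(v)=\sup_z\ip v{\pi(z)}$ is convex and $1$-homogeneous on $E$, with $|h|\le1$ on $\Sp$. The map $\pi-\bc$ is a continuous selection of its subgradients, and hence is its gradient. Thus $H$ is the Hessian of $h$, so $H\succeq0$ and $H(v)v=0$. On the sphere, $\tr H=\Delta_{\Sp}h+kh$, where $\Delta_\Sp$ is the spherical Laplacian. This gives $\int\tr H\dd\sigma=k\int h\dd\sigma\le k$.

Let $\xi$ be the unit tangent to the $x$-meridian at $v$. The component of $Pe_x$ orthogonal to $v$ is $\rho\xi$, where $\rho=|Pe_x|\sin\alpha_x\in[0,1]$. Therefore $\nabla\pi_x=HPe_x=\rho H\xi$ and $D_x\pi_x=\rho\ip\xi{H\xi}\ge0$. Since $H^2\preceq(\tr H)H$,
\[
|\nabla\pi_x|^2\le\rho^2\tr H\,\ip\xi{H\xi}\le\tr H\cdot D_x\pi_x.
\]
Hence $|\nabla\pi_x|/\sqrt w\le\frac12(\tr H+D_x\pi_x/w)$, which gives \eqref{eq:key}. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}
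The following fact is immediate from the definition of the Hausdorff metric.
\begin{quote}
(F) If $M_i\to M$ in the Hausdorff metric, $\tau_i\to0$, and $y_i$ is $\tau_i$-optimal for $v$ in $M_i$, then every limit point of $(y_i)$ is optimal for $v$ in $M$.
\end{quote}

\begin{lemma}\label{lem:compact}
If $\mu$ is regular, then $\IC$ is compact in $L^1(\mu)$.
\end{lemma}
\begin{proof}
Given $\pi^i\in\IC$, let $M_i$ be the closure of the range of $\pi^i$. Pass to a subsequence along which $M_i\to M$ and $\pi^i(v)$ converges at every atom $v$. By (F), $\pi^i(v)$ also converges off $\Tie(M)$, and all these limits are optimal in $M$. The remaining directions form a $\mu$-null set. On it, define the limit to be the lexicographically least optimal point. The limit belongs to $\IC$, and bounded convergence applies.
\end{proof}

Since $\sigma$ is regular, this proves compactness. Convexity is clear.

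Let $\chi$ be a smooth probability density with respect to Haar probability measure on $SO(E)$, supported on $\{\|R-\mathrm{Id}\|\le\eps\}$, whose gradient has integral norm at most $C/\eps$. A rescaled bump in exponential coordinates has these properties. Define
\[
y(v)=\int R^{-1}(\pi(Rv)-\bc)\,\chi(R)\dd R,\qquad p(v)=\bc+(1-3d\eps)\,y(v)+\eps v.
\]
We have $y(v)\in E$ and $y_x\ge-1/d-\eps$, so $p(v)\in\Delta$ and $p_x\ge\eps$. Also
\[
\ip v{R^{-1}(\pi(Rv)-\pi(Rz))}=\ip{Rv}{\pi(Rv)-\pi(Rz)}\ge0.
\]
Hence $\ip v{p(v)-p(z)}\ge\eps\ip v{v-z}=\eps|v-z|^2/2$.

For a rotation $Q$, a change of variables gives $y(Qv)=Q\int R^{-1}(\pi(Rv)-\bc)\chi(RQ^{-1})\dd R$. Derivatives in $Q$ do not fall on $\pi$, so $y$ is smooth and $(C/\eps)$-Lipschitz. Under Haar measure $Rv$ has law $\sigma$, so the same formula gives continuity from $L^1(\sigma)$ to $C^1$.

Finally, let $\|R-\mathrm{Id}\|\le\eps$. If $\pi$ is $C^1$, integration along a shortest path of rotations gives
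\[
\|\pi\circ R-\pi\|_1\le C\eps\int\tr H\dd\sigma\le C\eps.
\]
This bound extends to all of $\IC$, because $\cS_\delta\pi\to\pi$ in $L^1(\sigma)$ as $\delta\to0$ by continuity of rotations in $L^1$. It implies $\|p-\pi\|_1\le C\eps$. \qed

\subsection{Proof of Lemma \ref{lem:plan}}
Let $\eps=\eps_n$ and $p=\cS_\eps q$. In polar coordinates about the pole of $x$,
\begin{equation}\label{eq:polar}
\mathrm d\sigma=C\sin^{k-1}\alpha\dd\alpha\dd\omega,
\end{equation}
where $\mathrm d\omega$ is the uniform law on meridians. On each meridian, $D_xp_x/p_x$ is nonnegative and has integral at most $\log(1/\eps)$. This bounds the first term of $\phi(p,p)$ in \eqref{eq:phi} by $C\log n$. The second term is $\int|\nabla p_x|/\sqrt{p_x}\dd\sigma$, and is then bounded by \eqref{eq:key}. The third is $\int(\alpha_x+\eps)^{-1}\dd\sigma\le C\log n$.

Fan's inequality \cite{Fan} states that if $X$ is a nonempty compact convex subset of a normed space, and $\Gamma:X\times X\to\R$ is continuous and concave in its first argument, then $\min_q\max_\pi\Gamma(\pi,q)\le\max_q\Gamma(q,q)$. Apply it on $\IC$ to
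\[
\Gamma(\pi,q)=\hat J(\pi)-\hat J(q)+\lambda\phi_n(\pi,q).
\]
This function is affine in $\pi$ and continuous by Lemma \ref{lem:smooth}. We obtain $q$ with $\max_\pi\Gamma(\pi,q)\le\lambda C_2\log n$. The maximum is continuous in $q$, so \eqref{eq:plan} holds on a neighborhood of this point. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Let $R(\pi)=u_*-J(\pi)\in[0,1]$. By compactness, $R(\pi^*)=0$ for some $\pi^*\in\IC$. Put $\eta_j=\lambda_jC_2\log n_j$ and
\[
\err_j=\max_{\pi\in\IC}\big\{|\hat J_j(\pi)-J(\pi)|-\tfrac12R(\pi)\big\}\in[0,3].
\]
By definition,
\[
\hat J_{j-2}(q_j)\le u_*-\tfrac12R(q_j)+\err_{j-2},\qquad\hat J_{j-2}(\pi)\ge u_*-\tfrac32R(\pi)-\err_{j-2}.
\]
Substituting into \eqref{eq:plan} gives, for all $\pi$,
\begin{equation}\label{eq:star}
\tfrac12R(q_j)+\lambda_j\phi_{n_j}(\pi,q_j)\le2\eta_j+2\,\err_{j-2}+\tfrac32R(\pi).
\end{equation}
Taking $\pi=\pi^*$ yields $R(q_j)\le4\eta_j+4\,\err_{j-2}$.

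The menu of epoch $j+1$ is fixed before epoch $j$ starts, so Theorem \ref{thm:epoch} applies when $n_j\ge n_0$. Consider such an epoch that is completed. With probability at least $1-C_1/n_j$, that theorem and \eqref{eq:star} give
\[
|\tilde J_j(\pi)-J(\pi)|\le\tfrac1{16}\lambda_j\phi_{n_j}(\pi,q_j)\le\tfrac18(\eta_j+\err_{j-2})+\tfrac3{32}R(\pi)\qquad\text{for all }\pi.
\]
If $\eta_j\le3$, the right side is below $1$. The estimate is then kept, and $\err_j\le\eta_j+\err_{j-2}/8$. If $\eta_j>3$, this last inequality is trivial. Therefore
\[
\E\,\err_j\le\eta_j+\tfrac18\E\,\err_{j-2}+3C_1/n_j.
\]

Let $\Sigma$ be the sum of $2^j\,\E\,\err_j$ over $j=0,1$ and all completed epochs. Use $n_j=4n_{j-2}$, and use $\err_j\le3$ when $n_j<n_0$. This gives
\[
\Sigma\le\sum_jn_j\eta_j+\tfrac12\Sigma+C\log T+6n_0.
\]
Since $C_1L\eps_{n_j}\le\eta_j$, part 1 of Theorem \ref{thm:epoch} now yields
\[
\Reg(T)\le2n_0+\sum_jn_j(5\eta_j+4\,\E\,\err_{j-2})\le2n_0+5\sum_jn_j\eta_j+16\Sigma.
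\]
The sums run over epochs that have started, for which $n_j\le T+3$. Finally, $n_j\eta_j\le CLn_j^{1-1/\bar k}(\log n_j)^{5/2}$, and these bounds grow geometrically in $j$. \qed

\section{Proofs for value estimation}\label{app:est}

\subsection{Proof of Lemma \ref{lem:K}}
Work on one $x$-meridian, parametrized by $\alpha$. By Lemma \ref{lem:demand}, $\ell=\ell_x$ is nonincreasing. If $\alpha\in G_x$ and $\beta\in[\alpha-\ell(\alpha),\alpha]$, then $\beta\ge\alpha/2$. Concavity of the sine then gives $\sin\alpha\le2\sin\beta$. By Fubini's theorem,
\[
\int K_xg(\alpha)\sin^{k-1}\alpha\dd\alpha\le2^{k-1}\int g(\beta)\sin^{k-1}\beta\int_{W_\beta}\frac{\mathrm d\alpha}{\ell(\alpha)}\dd\beta,
\]
where $W_\beta=\{\alpha\ge\beta:\alpha-\beta\le\ell(\alpha)\}$. This set is an interval $[\beta,\alpha^*]$, on which $\ell\ge\ell(\alpha^*)\ge\alpha^*-\beta$. The inner integral is therefore at most $1$. Integrate over meridians using \eqref{eq:polar}. \qed

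\subsection{Proof of Lemma \ref{lem:ideal}}
Fix an action $x$, and write $K,\ell,G$ for $K_x,\ell_x,G_x$. Let $g=\pi_x/\sqrt{p_x}$. The product rule and \eqref{eq:key} with $w=p_x$ give
\begin{equation}\label{eq:bv}
\|g\|_1+\|\nabla g\|_1\le\int\Big[\frac{\pi_x}{p_x}+\frac{|\nabla\pi_x|}{\sqrt{p_x}}+\frac{\pi_x|\nabla p_x|}{2p_x^{3/2}}\Big]\dd\sigma\le C\phi(\pi,p).
\end{equation}
For a Borel set $Q$, define
\[
Y_t(Q)=\frac{r_t\one\{x_t=x\}}{p_x(w_t)}K[\sqrt{p_x}\,\one_Q](w_t),\qquad\hat\nu(Q)=\frac1n\sum_tY_t(Q),\qquad\nu=\E\hat\nu.
\]
Action $x$ contributes $\int Ag\dd\hat\nu$ to $\bar J(\pi)$ and $\int u'_x\pi_x\dd\mu'$ to $J'(\pi)$.

\smallskip\noindent\textbf{Bias.}
We have $\int Ag\dd\nu=\int u'_xK[\sqrt{p_x}Ag]\dd\mu'$. By Lemma \ref{lem:K} and \eqref{eq:poincare},
\[
\|K[\sqrt{p_x}Ag]-K\pi_x\|_1\le C\|Ag-g\|_1\le C\eps\|\nabla g\|_1.
\]
For $v\in G$, monotonicity of $\pi_x$ and $\ell$ along the meridian gives
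\[
0\le\pi_x(v)-K\pi_x(v)\le\int_0^{\ell(v)}D_x\pi_x(\Psi^x_sv)\dd s\le K[\ell D_x\pi_x](v).
\]
Off $G$ we have $K\pi_x=0$ and $\alpha_x+\eps\le3\ell=3\eps/p_x$. Using Lemma \ref{lem:K} again,
\[
\|\pi_x-K\pi_x\|_1\le C\eps\int\frac{D_x\pi_x}{p_x}\dd\sigma+3\eps\int\frac{\pi_x}{p_x(\alpha_x+\eps)}\dd\sigma.
\]
Together with $\mu'\le L\sigma$ and \eqref{eq:bv}, these bounds show that the bias is at most $CL\eps\,\phi(\pi,p)$.

\smallskip\noindent\textbf{Fluctuation of one cell.}
Let $Q\in\mathcal Q_i$ with $i\le I$, and put $\rho=2^{-i}\ge\eps$. Monotonicity of $p_x$ gives $K[\sqrt{p_x}\one_Q]\le\sqrt{p_x}\,K\one_Q$. A meridian meets $Q$ in length at most $C\rho$, so $K\one_Q\le\min\{1,C\rho p_x/\eps\}$. Hence
\[
\E Y_t(Q)^2\le L\int K\one_Q\dd\sigma\le CL\rho^k,\qquad0\le Y_t(Q)\le\sqrt{\frac{K\one_Q(w_t)}{p_x(w_t)}}\le C\sqrt{\rho/\eps}.
\]
There are at most $Cn$ pairs $(x,Q)$. By Bernstein's inequality, with probability at least $1-1/n$, all of them satisfy
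\[
|(\hat\nu-\nu)(Q)|\le C\sqrt{\frac{L\rho^k\log n}n}+C\sqrt{\frac\rho\eps}\,\frac{\log n}n\le C\sqrt{\frac{L\rho^k\log n}n}.
\]
The last step uses $(\log n)/n\le C\eps^{\bar k}\le C\eps\rho^{k-1}$. This event does not depend on $\pi$.

\smallskip\noindent\textbf{Summing over scales.}
Writing $Q'$ for the parent of $Q$, we have $Ag=g_{\Sp}+\sum_{i=1}^I\sum_{Q\in\mathcal Q_i}(g_Q-g_{Q'})\one_Q$. By \eqref{eq:poincare}, $|g_Q-g_{Q'}|\le C2^{i(k-1)}\int_{Q'}|\nabla g|\dd\sigma$. Each cell has at most $C$ children. On the event above, \eqref{eq:bv} therefore gives
\[
\Big|\int Ag\dd(\hat\nu-\nu)\Big|\le C\phi(\pi,p)\sqrt L\,\eps^{\bar k/2}\sum_{i=0}^I2^{i(k/2-1)}.
\]
The sum is at most $C$ for $k=1$, at most $C\log n$ for $k=2$, and at most $C\eps^{1-k/2}$ for $k\ge3$. In each case the right side is at most $CL\eps\log n\cdot\phi(\pi,p)$. Add the bias and sum over $x$. \qed

\subsection{Proof of Theorem \ref{thm:epoch}}
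Let $\tau=\gamma^nT_\gamma\le T_\gamma e^{-n/T_\gamma}$. By Assumption \ref{as:gap}, the event $\gap(\theta_t)\le n^{11}\tau$ has probability at most $L(n^{11}\tau)^\kappa$. This is at most $n^{-2}$ for all $n\ge n_0$ if $C_\kappa$ is large enough, and it is zero if $\gamma=0$.

Outside that event, Lemma \ref{lem:delay} shows that the agent plays $a_{\theta_t,x_t}$ and that $p(z_t)$ is $n^{-11}$-optimal in the menu for $v=\bar v_{\theta_t}$. By \eqref{eq:near} and Lemma \ref{lem:smooth},
\[
\tfrac\eps2|v-z_t|^2\le\ip v{p(v)-p(z_t)}\le3n^{-11}.
\]
Since $1/\eps\le C\sqrt n$, it follows that $|v-z_t|\le Cn^{-5}$.

Define an \emph{ideal triple} as follows. Draw $\theta\sim f$, draw $w$ uniformly from the cap of radius $n^{-3}$ about $\bar v_\theta$, draw $x\sim p(w)$, and let $r$ be the reward under $a_{\theta,x}$. Moving the center of the cap from $z_t$ to $v$ costs $Cn^{-2}$ in total variation. Replacing $p(z_t)$ by $p(w_t)$ costs $C\eps^{-1}n^{-3}\le Cn^{-2}$. Thus, given the entire past, the law of $(w_t,x_t,r_t)$ is within $Cn^{-2}$ of the ideal law. Coupling round by round, the data of the epoch agree with $n$ independent ideal triples with probability at least $1-C/n$.

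The ideal triples satisfy the hypotheses of Lemma \ref{lem:ideal}, because averaging over caps preserves $\sigma$. For them, $J'(\pi)=\E\ip{u_\theta}{\pi(w)}$. By Lemma \ref{lem:smooth},
\[
|J'(\cS_\eps\pi)-J(\pi)|\le C\eps^{-1}n^{-3}+CL\|\cS_\eps\pi-\pi\|_1\le CL\eps.
\]
Part 1 follows because the ideal reward has mean $J'(\cS_\eps q)$. Part 2 follows from Lemma \ref{lem:ideal} and $\phi\ge1$. \qed

\section{Proofs for the lower bound and the ball model}\label{app:lower}

\subsection{A family of perturbations}
For $\eps\in(0,1]$, choose $N\asymp\eps^{-k}$ disjoint caps of radius $\eps$, with centers $z_i$. Fix a smooth nonconstant function $\psi$ on $[0,\infty)$ that is constant near $0$, vanishes on $[1/2,\infty)$, and has $|\psi'|\le1$. Put
\[
\psi_i(v)=\eps\,\psi(\mathrm{dist}(v,z_i)/\eps),\qquad g_s=\sum_is_i\nabla\psi_i\quad(s\in\R^N).
\]
For $s\in\{\pm1\}^N$, the field $g_s$ is tangent to $\Sp$, with $|g_s|\le1$ and $\|g_s\|_2^2\ge c$.

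Let $h_s=1+b\eps\sum_is_i\psi_i$. The second derivatives of $\psi_i$ are at most $C/\eps$. For a small constant $b>0$ we thus have $\nabla^2h_s+h_s\mathrm{Id}\succeq0$ on tangent spaces, so the $1$-homogeneous extension of $h_s$ is convex. Its gradient
\[
y_s(v)=h_s(v)v+b\eps g_s(v)
\]
therefore satisfies $\ip v{y_s(v)-y_s(z)}\ge0$. It also satisfies
\begin{equation}\label{eq:ys}
|y_s|\le\min\{2,1+C\eps^2\},\qquad\ip v{y_s(v)}\ge1-C\eps^2,\qquad\int\ip{g_s}{y_s}\dd\sigma\ge c\eps.
\end{equation}

Now let $s$ be uniform on $\{\pm1\}^N$. Let $\cH$ be any random variable, and let $\mathrm I(s;\cH)$ be their mutual information. Pinsker's inequality and independence of the signs give
\begin{equation}\label{eq:pinsker}
\E\big|\E[s\mid\cH]\big|^2\le2\sum_i\mathrm I(s_i;\cH)\le2\,\mathrm I(s;\cH).
\end{equation}

\begin{lemma}\label{lem:info}
Let $k\ge3$ and $\Lambda\ge1$. If $\pi\in\IC$ is determined by $\cH$, then
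\[
\E\int\ip{g_s}\pi\dd\sigma\le C\eps\Big(\Lambda^{1-k/2}+\Lambda\sqrt{\eps^k\,\mathrm I(s;\cH)}\Big).
\]
\end{lemma}
\begin{proof}
Take $C^1$ mechanisms $\pi,\pi'\in\IC$, with functions $h,h'$ as in the proof of Lemma \ref{lem:demand}, and put $e=h-h'$. That proof gives $\|\Delta_\Sp e\|_1\le C$. Hence
\[
\|\pi-\pi'\|_2^2=\int(e^2+|\nabla e|^2)\dd\sigma=\int e\,(e-\Delta_\Sp e)\dd\sigma\le C\|e\|_\infty.
\]
This extends to all of $\IC$ by applying $\cS_\delta$ and letting $\delta\to0$. Bronshtein's theorem \cite{Bro} states that the support functions of convex subsets of the unit ball in $\R^{k+1}$ have a uniform $\delta$-net of size $\exp(C\delta^{-k/2})$. Thus $\IC$ has an $\eta$-net in $L^2(\sigma)$ of size $\exp(C\eta^{-k})$, which can be a single point once $\eta\ge2$. Let $\mathcal N_j$ be such a net for $\eta_j=2^j\Lambda\eps$, $j\ge0$.

Let $a(\pi)=(\int\ip{\nabla\psi_i}\pi\dd\sigma)_{i\le N}$, so that the quantity to be bounded is $\E\ip s{a(\pi)}$. The caps are disjoint, so Cauchy--Schwarz gives $|a(\pi)-a(\pi')|\le C\eps^{k/2}\|\pi-\pi'\|_2$. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j+1}$, and apply the sub-Gaussian maximal inequality to the links at each level. This gives
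\[
\E\max_{\pi'\in\mathcal N_0}\ip s{a(\pi')}\le C\eps^{k/2}\sum_{j\ge0}\eta_j^{1-k/2}\le C\eps\Lambda^{1-k/2}.
\]
If $\pi'$ is the point of $\mathcal N_0$ nearest to $\pi$, then
\[
\E\ip s{a(\pi)-a(\pi')}=\E\ip{\E[s\mid\cH]}{a(\pi)-a(\pi')}\le C\eps^{k/2}\Lambda\eps\,\E\big|\E[s\mid\cH]\big|.
\]
Add the two bounds and use \eqref{eq:pinsker}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Take $\Theta=\Sp$, $f=\sigma$, a single agent action, and $v_\theta=(\one+\theta)/2$. Then $\gap\equiv1/2$, so both assumptions hold. The outcome is a Bernoulli variable equal to the principal's reward.

If the mean rewards do not depend on the type and the agent is myopic, the algorithm is a strategy for a $d$-armed Bernoulli bandit, and $u_*$ is the largest mean. Its worst-case regret is at least $c\sqrt T$ \cite{ACFS}. This proves part 1 for $d\le4$.

Let $d\ge5$. In instance $s$, put $u_\theta=\frac12\one+\frac14g_s(\theta)$. The mechanism $\bc+y_s/(2d)$ belongs to $\IC$, so $u_*\ge\frac12+c_1\eps$ by \eqref{eq:ys}. Draw $s$ uniformly. Let $\cH_t$ consist of the algorithm's random seed and its observations before round $t$. Let $\pi^t\in\IC$ select the first optimal item of the menu in round $t$.

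A myopic agent gives the principal expected reward $\frac12+\frac14\E\int\ip{g_s}{\pi^t}\dd\sigma$. Given the past, his selection and the sampled action are independent of $s$. Only the binary reward is informative, so $\mathrm I(s;\cH_t)\le T$. In Lemma \ref{lem:info}, take $\Lambda$ to be a large constant and then $\eps=cT^{-1/k}$ with $c$ small. The expected reward in each round is then at most $\frac12+c_1\eps/2$. The regret averaged over $s$ is at least $c_1\eps T/2$, which proves part 1.

For part 2, fix any optimal agent strategy in each instance. Given the seed, the observations take at most $(2dm)^T$ values, so $\mathrm I(s;\cH_t)\le T\log(2dm)$. Take $\eps=c(T\log2dm)^{-1/k}$. It remains to compare the agent's choice with $\pi^t$.

Let $\omega(\tau)$ be the supremum, over compact $M\subset\Delta$, of the $\sigma$-average diameter of the set of $\tau$-optimal points of $M$. Then $\omega(\tau)\to0$ as $\tau\to0$. Indeed, any sequence $M_i$ has a subsequence converging to some $M$, and by (F) the diameters tend to zero off the null set $\Tie(M)$. By Lemma \ref{lem:delay} with $\ell=0$, the agent's choice is $2\gamma T_\gamma$-optimal for $\theta_t$. The expected reward therefore exceeds $\frac12+c_1\eps/2$ by at most $\omega(2\gamma T_\gamma)$. This is below $c_1\eps/4$ for small $\gamma$. \qed

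\subsection{Proof of Theorem \ref{thm:ball}}
Expected rewards depend only on the mean of a lottery. A truthful mechanism is thus a map $y:\Sp\to\mathbb B$, and $\bc+y/d\in\IC$.

\smallskip\noindent\textbf{Upper bound.}
Use the points $e_x-\bc\in\mathbb B$ as $d$ actions. Since rewards are affine, the value of $y$ is $d\cdot J(\bc+y/d)$ plus a constant independent of $y$. Run $\mathtt{Epoch}(n,q)$ with $q\equiv\bc$. Then $p(v)=\bc+\eps_nv$ has all coordinates at least $2/(3d)$, so $\phi_n(\pi,q)\le C\log n$ for all $\pi$. By Theorem \ref{thm:epoch}, with probability at least $1-C/n$, all differences of values are estimated within $\tilde O(n^{-1/k})$.

By (F), the mechanisms induced by finite menus are $L^1(\sigma)$-dense among truthful mechanisms. For the remaining rounds, post a finite menu whose estimated value is within $1/n$ of the supremum. The regret is $\tilde O(n+Tn^{-1/k})$. Take $n\asymp T^{k/(k+1)}$.

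\smallskip\noindent\textbf{Lower bound.}
Let $\mu=\sigma$ and $\zeta\in(0,1]$. In instance $s$, the reward is Bernoulli with mean $\frac12+\frac18\ip{\theta+\zeta g_s(\theta)}x\in[\frac14,\frac34]$. By \eqref{eq:ys}, the mechanism $y_s/(1+C\eps^2)$ shows that
\[
u_*\ge\tfrac12+\tfrac18(1+c_3\zeta\eps-C_3\eps^2).
\]
Draw $s$ uniformly and put $D=\sum_t\E|x_t-\theta_t|^2$. Since $\ip\theta x\le1-|x-\theta|^2/2$ on the ball,
\begin{equation}\label{eq:ball}
8\,\E_s\Reg(T)\ge T(c_3\zeta\eps-C_3\eps^2)+\tfrac12D-X,\qquad X=\zeta\sum_t\E\ip{g_s(\theta_t)}{x_t}.
\end{equation}
Include the past types in $\cH_t$. The mutual information is at most the average Kullback--Leibler divergence from the law of $\cH_t$ in instance $s$ to its law when $\zeta=0$. As $g_s(\theta)\perp\theta$, the chain rule gives
\[
\mathrm I(s;\cH_t)\le C\zeta^2\sum_{t'}\E\ip{g_s(\theta_{t'})}{x_{t'}-\theta_{t'}}^2\le C\zeta^2D.
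\]

For $k\ge3$, take $\zeta=1$. Apply Lemma \ref{lem:info} to $\bc+y^t/d$, where $y^t$ is the mechanism induced by the menu in round $t$. This gives
\[
X\le CT\eps\Lambda^{1-k/2}+CT\eps\Lambda\sqrt{\eps^kD}\le CT\eps\Lambda^{1-k/2}+\tfrac12D+C\Lambda^2T^2\eps^{k+2}.
\]
Choose $\Lambda$ large and then $\eps=cT^{-1/(k+1)}$ with $c$ small. The right side of \eqref{eq:ball} is then at least $c_3T\eps/2$.

For $k=2$, take $\zeta=2C_3\eps/c_3$, and let $\bar s_t=\E[s\mid\cH_t]$. Given $\cH_t$, the pair $(\theta_t,x_t)$ is independent of $s$. Hence, by \eqref{eq:pinsker},
\[
X=\zeta\sum_t\E\ip{g_{\bar s_t}(\theta_t)}{x_t-\theta_t}\le\tfrac14D+C\zeta^2\eps^2\sum_t\E|\bar s_t|^2\le\tfrac14D+CT\eps^6D.
\]
For $\eps=cT^{-1/6}$ with $c$ small, we have $\zeta\le1$ and $X\le D/2$. The right side of \eqref{eq:ball} is then at least $C_3T\eps^2$, which has order $T^{2/3}$. \qed

\section{Proofs for the characterization}\label{app:char}

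\begin{lemma}\label{lem:finite}
For every $\mu$, $\pi\in\IC$ and $\eta\in(0,1)$, there are a finite menu $M\subset\Delta\cap\mathbb Q^d$, a number $\tau\in(0,1)$ and a set $W$ with $\mu(W)\ge1-\eta$ such that, for $v\in W$, every $\tau$-optimal item of $M$ is within $4\eta$ of $\pi(v)$.
\end{lemma}
\begin{proof}
By Lusin's theorem there are a compact $W$ with $\mu(W)\ge1-\eta$ and a $\rho>0$ such that $|\pi(v)-\pi(z)|\le\eta$ whenever $v,z\in W$ and $|v-z|\le\rho$. Let $p(v)=(1-\eta)\pi(v)+\eta(\bc+v/d)$. Then $p\in\IC$, $|p-\pi|\le2\eta$, and $\ip v{p(v)-p(z)}\ge\eta|v-z|^2/(2d)$.

Put $\tau=\min\{\eta,\eta\rho^2/(10d)\}$. For each $z$ in a finite $\tau$-net of $W$, put in $M$ a rational lottery $y_z$ within $\tau$ of $p(z)$. If $y_z$ is $\tau$-optimal for $v\in W$, then \eqref{eq:near} gives $\ip v{p(v)-p(z)}\le5\tau$. Hence $|v-z|\le\rho$, and $|y_z-\pi(v)|\le\tau+2\eta+\eta\le4\eta$.
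\end{proof}

\subsection{Proof of Theorem \ref{thm:char}}
\noindent\textbf{The algorithm.}
Enumerate the finite rational menus as $M_1,M_2,\dots$. Stage $j$ consists of $B=j^2$ blocks of $j^2$ rounds. In each block, post one of $M_1,\dots,M_j$ throughout and record the average reward. Choose the menu by the UCB rule \cite{ACF}, restarted at each stage. A menu used in $n$ earlier blocks of the stage has index equal to its mean record plus $\sqrt{2(\log B)/n}$, and an unused menu has infinite index.

Suppose that one of these menus has conditional expected record at least $\beta$ whenever it is used. By the Azuma--Hoeffding inequality, its index stays at least $\beta$ throughout the stage with probability at least $1-1/B$. On this event, every menu had index at least $\beta$ when it was last chosen. A menu used $n$ times therefore has total record at least $n\beta-1-\sqrt{2n\log B}$. Summing over the $j$ menus, the expected average reward of the stage is at least $\beta-C\sqrt{\log(2j)/j}$. This argument assumes nothing about the agent's behavior under the other menus.

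\smallskip\noindent\textbf{Convergence and part 1.}
Fix $\eta\in(0,1)$ and $\pi\in\IC$ with $J(\pi)\ge u_*-C\eta$. Take $M$ and $\tau$ from Lemma \ref{lem:finite}. This menu is available in all sufficiently late stages. In all but the last $j$ rounds of a block, Lemma \ref{lem:delay} applies with $\ell=j$. Unless $\gap(\theta_t)\le\bar\gamma^jT_{\bar\gamma}/\tau$, the agent then selects a $\tau$-optimal item for $\theta_t$ and plays $a_{\theta_t,x_t}$. By Assumption \ref{as:gap}, the exceptional probability tends to zero as $j\to\infty$.

We may therefore take $\beta=u_*-C\eta-o(1)$, where the $o(1)$ term depends only on $\tau,L,\kappa$ and $\bar\gamma$. An unfinished final stage has $O(T^{4/5})$ rounds. Hence $\limsup_T\Reg(T)/T\le C\eta$, and $\eta$ is arbitrary.

If $\mu$ is regular, Lemma \ref{lem:compact} gives a finite $\eta$-net of $\IC$ in $L^1(\mu)$. For every instance in $\mathfrak P(\mu)$ we can choose $\pi$ from this net. Finitely many pairs $(M,\tau)$ then suffice, so the convergence is uniform.

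\smallskip\noindent\textbf{Part 2.}
Suppose that the non-atomic part of $\mu$ charges $\Tie(M)$. For an action $x$, let $\pi^+$ and $\pi^-$ be Borel selections of optimal points of $M$ with the largest and the smallest $x$-th coordinate. For some $x$ and some $\delta>0$, there is a Borel set $W$, containing no atoms, such that $\mu(W)>0$ and $\pi^+_x-\pi^-_x\ge\delta$ on $W$.

Split $W$ into $N$ parts of equal mass. Let $s(\theta)$ equal an independent uniform sign on each part, and zero off $W$. The agent is myopic, with one action and $v_\theta=(\one+\theta)/2$. The principal's reward is Bernoulli, with mean $(1+s(\theta))/2$ for action $x$ and mean $1/2$ for the other actions.

The mechanism that equals $\pi^+$ where $s=1$ and $\pi^-$ elsewhere selects optimal points of $M$, so it is truthful. Hence $\E_su_*\ge\frac12+\delta\mu(W)/4$. On the other hand, $\theta_t$ falls in a previously visited part with probability at most $T/N$. Otherwise $s(\theta_t)$ has mean zero given the past, $\theta_t$ and $x_t$. The expected reward in each round is thus at most $\frac12+T/N$. Taking $N$ large proves the claim with $c_\mu=\delta\mu(W)/8$. \qed

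\subsection{Proof of Corollary \ref{cor:ex}}
For $d=3$, the convex hull of $M$ is planar and has countably many edges, so $\Tie(M)$ is countable. The second claim follows from $\sigma(\Tie(M))=0$.

A $C^2$ submanifold of dimension less than $k$ is covered by countably many sets of the form $\{g=0,\ \nabla g\ne0\}$ with $g\in C^2(\Sp)$. One of these sets has positive mass. For small $b>0$, the $1$-homogeneous extensions of $1\pm bg$ are convex, with gradients $y^\pm$ of norm at most $2$. Let $M$ be the union of the ranges of $\bc+y^\pm/(2d)$. On the chosen set, $y^\pm(v)=v\pm b\nabla g(v)$ give two distinct optimal points of $M$. Thus $\Tie(M)$ has positive mass. \qed

\end{document}
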